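# The Finite-Time Cost of Fusing Reward and Dueling Feedback in Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dueling-reward bandit of Wang et al. (2025), a learner pulls one arm and duels one pair per round, and the two kinds of feedback share only the ranking of the arms. When one kind is free, the regret is known to stay bounded. We ask how large that bound must be. With free duels, the minimax answer is, up to universal constants,

$$\Lambda(g)=\Bigg(\sum_{k=2}^K\frac{k-1}{g_{(k)}^2}\Bigg)^{1/2},$$

where $g_{(2)}\le\dots\le g_{(K)}$ are the *dueling* gaps. The bound holds whatever the reward gaps are, and one algorithm attains it without knowing any gap or the horizon. More generally, whenever duels are the cheaper feedback, the minimax regret is the known logarithmic term plus $\Lambda$ of a fused gap vector. When rewards are cheaper, the same rate holds under standard transitivity conditions, and it holds within a factor $O(\sqrt{\log K})$ without them.

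## 1 Introduction

A system that learns from people can often ask both for a rating and for a comparison. Wang et al. (2025) model this by the *dueling-reward multi-armed bandit* (DR-MAB), whose regret puts weight $\alpha$ on reward regret and $1-\alpha$ on dueling regret. They show that, in the coefficient of $\log T$, each arm costs only the smaller of its two exploration prices. At $\alpha\in\{0,1\}$ this coefficient vanishes, and their algorithm DecoFusion has regret independent of $T$.

What remains in their bound is $O(K^2)+O(\epsilon^{-2})+O(e^{cK-f(K)})$, where $f$ is a tuning function and $c$ depends on the instance. Its dependence on the gaps is unspecified, and no lower bound accompanies it. Yet this remainder is the entire regret at the endpoints. We therefore ask:

*How much regret is unavoidable when one kind of feedback is free? Which gaps determine it, and what does it become at other weights?*

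**Technical challenges.** Free feedback reveals which of two arms is better, but not how much a mistake costs. With two arms and dueling gap $g$, relying on the duels alone can cost order $1/g^2$ in rewards, whereas the optimum turns out to be $1/g$. So the learner must pay for some exploration while it waits. Confidence bounds are also too coarse for this problem: a union bound over arms or time scales would already spoil the rate.

### 1.1 Contributions

Let $\rho\in[0,1]$ be the ratio of the smaller weight to the larger. The *fused gap* $g_k$ is the gap of arm $k$ in the cheaper feedback plus $\rho$ times its gap in the other. Write $H=\sum_{k\ne1}1/g_k$.

**Table 1: Regret bounds for DR-MAB.**

| Result | Regret | Scope |
|---|---|---|
| DecoFusion (Wang et al., 2025) | $O(\rho H\log T)$ + instance-dependent remainder | all $\alpha$ |
| MixFusion (Theorem 3.1) | $O(H+\rho H\log T)$ | all $\alpha$ |
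| ChampFusion (Theorem 4.1) | $O(\Lambda+\rho H\log T)$ | $\alpha\ge\frac12$, or regular duels |
| Lower bound (Theorem 2.2) | $\Omega(\Lambda+\rho H\log T)$ | all $\alpha$, $T\ge(10H)^4$ |

The last three rows hide only universal constants. Section 2 gives the lower bound. Section 3 gives a simple algorithm that comes within $O(\sqrt{\log K})$ of it, and Section 4 removes this factor. Appendix A discusses related work and the origins of the tools.

## 2 Model Formulation

There are $K\ge2$ arms with Bernoulli rewards of means $1>\mu_1>\dots>\mu_K>0$. Arm $i$ beats arm $j$ with probability $\nu_{i,j}=1-\nu_{j,i}$, which exceeds $\frac12$ when $i<j$. The learner knows neither the parameters nor the order. In each round it pulls an arm, duels a pair, and observes both outcomes, which are drawn independently.

**Regret objective.** Let $\Delta_k^{\rm R}=\mu_1-\mu_k$ and $\Delta_k^{\rm D}=\nu_{1,k}-\frac12$. Pulling $k$ adds $\Delta_k^{\rm R}$ to $R_T^{\rm R}$, and dueling $(i,j)$ adds $(\Delta_i^{\rm D}+\Delta_j^{\rm D})/2$ to $R_T^{\rm D}$. The objective is $R_T=\alpha R_T^{\rm R}+(1-\alpha)R_T^{\rm D}$.

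**Costly and cheap channels.** If $\alpha\ge\frac12$, call rewards the *costly* channel and duels the *cheap* one. Otherwise swap the names. With $\rho=\min\{\alpha,1-\alpha\}/\max\{\alpha,1-\alpha\}$,

$$R_T=\max\{\alpha,1-\alpha\}\,\big(R_T^{\rm costly}+\rho R_T^{\rm cheap}\big).$$

The *margin* of $i$ over $j$ is $\mu_i-\mu_j$ for rewards and $\nu_{i,j}-\frac12$ for duels. Write $A(i,j)$ for the costly margin and $A'(i,j)$ for the cheap one, and set

$$\Delta_k=A(1,k),\qquad G=A'+\rho A,\qquad g_k=G(1,k).$$

Then $\rho/g_k$ is within a factor 2 of $\min\{\alpha/\Delta_k^{\rm R},(1-\alpha)/\Delta_k^{\rm D}\}$, the coefficient found by Wang et al.

Sort $g_2,\dots,g_K$ as $g_{(2)}\le\dots\le g_{(K)}$, and define $\Lambda=\Lambda(g)$ and $H=H(g)$ as above. Using $g_k\le2$, expanding $H^2$, and applying Cauchy–Schwarz gives, respectively,

$$K/4\le\Lambda\le H\le\sqrt{1+\log K}\;\Lambda. \tag{1}$$

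The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $a^\pm=\max\{\pm a,0\}$.

**Definition 2.1 (Regular channel).** A channel with margins $A$ is *regular* if, for all $i<j<k$,

$$\max\{A(i,j),A(j,k)\}\le A(i,k)\le A(i,j)+A(j,k).$$

Rewards are always regular. For duels, these conditions are strong stochastic transitivity and the stochastic triangle inequality (Yue et al., 2012), which the Bradley–Terry model satisfies. We never assume that the cheap channel is regular.

### 2.1 Lower Bound

Fix $0<\gamma_2\le\dots\le\gamma_K\le\frac18$. Let $\mathcal C(\gamma)$ be the class of instances with $g_{(k)}\ge\gamma_k$ for all $k$.

**Theorem 2.2.** *Fix any $\alpha$ and any algorithm, which may know $\gamma$ and $T$.*

*(a) If $T\ge\sum_k\gamma_k^{-2}$, some instance in $\mathcal C(\gamma)$ has $\mathbb E R_T^{\rm costly}\gtrsim\Lambda(\gamma)$.*

*(b) If $T\ge(10H(\gamma))^4$, some instance in $\mathcal C(\gamma)$ has $\mathbb E R_T^{\rm cheap}\gtrsim H(\gamma)\log T$.*

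*Both instances can be chosen with regular duels.*

The proof is in Appendix C. The idea behind (a) is that the cheap channel cannot dismiss the arm of rank $k$ before a deadline $t_k\asymp\sum_{i\ge k}\gamma_i^{-2}$. A learner that guarantees regret $R$ must check by then that this arm does not lead by $R/t_k$ on the costly channel. If the arm actually trails by that amount, the check costs about $t_k/R$. Hence $R^2\gtrsim\sum_kt_k\asymp\Lambda(\gamma)^2$.

## 3 MixFusion: Fusing Reward and Dueling via Mixed Shortlists

MixFusion repeatedly draws up a shortlist of arms, mainly from cheap feedback. On the costly channel it runs a bandit algorithm that favors recently shortlisted arms. Each shortlist may miss the best arm with a small constant probability, and later shortlists repair the error.

### 3.1 Algorithm Design of MixFusion

**Comparisons.** A *comparison* of $(i,j)$ occupies one channel for two rounds. On rewards, it pulls $i$ and then $j$ and returns the difference. On duels, it plays $(i,j)$ twice and returns $\mathbf 1\{i\text{ wins the first}\}-\frac12$, or $0$ if $i=j$. In both cases the outcome lies in $[-1,1]$, its mean is the margin, and the regret is the sum of the two gaps.

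A *fused query* of $(i,j)$ makes a cheap comparison with outcome $Y'$. With probability $\rho^2$ it also makes a costly comparison with outcome $Y$. It returns the loss $1-Y'$, plus $(1-Y)/\rho$ if the costly comparison was made. This loss is nonnegative, has mean $1+\rho-G(i,j)$, and has second moment at most 16. The sampling ratio $\rho^2$ is that of DecoFusion.

**Subroutines.** Appendix B specifies four routines.

- SelfPlay$(\pi,n)$ lets a bandit learner with initial distribution $\pi$ play against itself for $n$ moves.
- Shortlist$(m,n)$ makes at most $8n$ fused queries, and either returns at most $m$ arms or fails.
- Commit$(k,\pi,n)$ tests arm $k$, then plays it for as long as fresh shortlists support it.
- The *guard* keeps the regret of fused queries logarithmic. It uses $T$, and it is omitted when $\alpha\in\{0,1\}$.

Let $M$ be the least power of 4 with $M\ge K$.

> **Algorithm 1 (MixFusion).** Start with $(m,n)=(M,4M)$ and $\pi$ uniform on all arms. Repeat the following *epoch*.
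>
> 1. Run Shortlist$(m,n)$. In parallel, run SelfPlay$(\pi,8n)$ on the costly channel, and cut it off when Shortlist ends.
> 2. *Forward move.* If a set $S$ was returned and $m>1$, set $\pi\leftarrow\frac18\pi+\frac78\mathrm{Unif}(S)$ and then $(m,n)\leftarrow(m/4,\,2n)$.
> 3. *Backward move.* Otherwise, if a set $\{k\}$ was returned, first run Commit$(k,\pi,n)$, which may never end. After Commit ends or Shortlist fails, set $(m,n)\leftarrow(16m,\,n/2)$.

Both moves double $mn^3$, so no pair $(m,n)$ is visited twice. Failures can therefore be charged to distinct pairs, with no union bound.

### 3.2 Regret Analysis of MixFusion

**Theorem 3.1.** *For every instance, every $\alpha\in[0,1]$ and every $T\ge2$, MixFusion satisfies $\mathbb E R_T\lesssim H+\rho H\log T$.*

By (1), this is within $O(\sqrt{\log K})$ of Theorem 2.2. The two bounds can really differ: gaps $g_{(k)}\asymp k/K$ give $H\asymp K\log K$ but $\Lambda\asymp K\sqrt{\log K}$.

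## 4 ChampFusion: Fusing Reward and Dueling via a Standing Champion

### 4.1 High-Level Ideas and Technical Challenges

**Paying once for the best arm.** MixFusion pays about $\sum_s\sqrt{m_sn_s}$ over its epochs $s$. Reaching $\Lambda$ requires paying only $B=(\sum_sm_sn_s)^{1/2}$.

We therefore keep a single *champion* arm and spend only about $mn/B$ per epoch on challengers. A champion of gap $\Delta$ costs about $n\Delta$ per epoch. We arrange that if this cost persists, the best arm becomes champion with probability of order $\min\{1,n\Delta/B\}$. The best arm is rarely displaced, so these costs total $O(B)$.

**Crowding.** If many arms beat the champion, examining all of them is too expensive. We first find a good benchmark in a small random sample, so that few arms can beat it.

### 4.2 Algorithm Design of ChampFusion

SelfPlay$(W,n)$, for a set $W$, starts from the uniform distribution on $W$. It returns a distribution on $W$.

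> **Algorithm 2 (ChampFusion).** Run Algorithm 1 with $\pi$ the point mass at a champion $c$, initially arbitrary. Let $B^2$ be the sum of $mn$ over all epochs so far, including the current one. In a forward move, replace the update of $\pi$ by the following *challenge*, played on the costly channel.
>
> 1. *Benchmark.* Let $V$ consist of $c$ and $\sqrt m$ independent uniform draws from $S$. Draw $b$ from the output of SelfPlay$(V,n)$.
> 2. *Tickets.* Give each $k\in S$ an independent Poisson$(n/B)$ number of tickets. Each ticket runs a walk from 1 until it hits $0$ or $h=\lceil B/m\rceil+1$. A step of the walk compares $(k,b)$ and, given outcome $Y$, moves up by one with probability $(1+Y)/2$ and down by one otherwise. Let $P$ be the set of arms with a ticket that hit $h$.
> 3. *Final.* Draw $f$ from the output of SelfPlay$(P\cup\{b,c\},n)$. Compare $(f,c)$ $n$ times. Make $f$ the champion if the outcomes sum to more than $u=(Bn)^{1/3}$.

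### 4.3 Regret Analysis of ChampFusion

**Theorem 4.1.** *Suppose the costly channel is regular, as it always is when $\alpha\ge\frac12$. For every $T\ge2$, ChampFusion satisfies*

$$\mathbb E R_T\lesssim\Lambda+\rho H\log T.$$

*In particular, with free duels it needs no knowledge of $T$, and on every instance*

$$\sup_T\ \mathbb E R_T^{\rm R}\lesssim\Bigg(\sum_{k=2}^K\frac{k-1}{(\Delta^{\rm D}_{(k)})^2}\Bigg)^{1/2}.$$

Since $\Lambda$ and $H$ decrease as gaps grow, Theorems 2.2, 3.1 and 4.1 give the minimax rate.

**Corollary 4.2.** *For $\alpha\ge\frac12$ and $T\ge(10H(\gamma))^4$,*

$$\inf_{\rm algorithms}\ \sup_{\mathcal C(\gamma)}\ \mathbb E R_T\ \asymp\ \Lambda(\gamma)+\rho H(\gamma)\log T.$$

*For $\alpha<\frac12$, the same holds over the instances of $\mathcal C(\gamma)$ with regular duels. It holds over all of $\mathcal C(\gamma)$ if also $\rho\log T\ge1$.*

**Bounded reward regret when duels are not free.** The proofs bound the two channels separately and allow any $\rho\in[0,1]$ as an input. Take rewards as the costly channel, set $\rho=0$, and keep the guard. The resulting algorithm has reward regret $O(\Lambda(\Delta^{\rm D}))$ and, simultaneously, dueling regret $O(\sum_{k\ne1}\log T/\Delta_k^{\rm D})$.

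## 5 Conclusion

The horizon-free cost of fusion is set by the gaps of the free feedback through the rank-weighted norm $\Lambda$. Unlike the logarithmic cost, it is not a sum of per-arm prices.

One case remains open: when rewards are free or nearly free and the duels are irregular, our bounds differ by up to a factor $\sqrt{\log K}$. For $0<\alpha<1$ our algorithms also use the horizon, which DecoFusion does not. The constants are large and have not been optimized, and we report no experiments.

## Appendix A: Related Works

**Reward and dueling feedback.** The model, the logarithmic term and the boundedness at the endpoints are due to Wang et al. (2025). Theorem 2.2(b) is a finite-time form of their lower bound. Zeng et al. (2026) and Zou et al. (2026) link the two channels through a generalized linear model, whereas here they share only an order.

**Bandits with free observations.** The closest other work is Degenne et al. (2018). They use free samples to build a candidate set in each epoch, and their lower bounds exploit the fact that free samples arrive gradually. We use both ideas.

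In decoupled bandits (Avner et al., 2012; Rouyer and Seldin, 2020), Jin et al. (2023) obtain regret $O((\sum_{k\ne1}K/\Delta_k^2)^{1/2})$. In all these works the free samples come from the reward distributions themselves, so an arm that is hard to reject is also harmless to play. That fails in DR-MAB, and our lower bound rests on the mismatch.

**Tools.** The following ingredients are borrowed.

- The learner is Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021). Its use in self-play and the self-bounding step for the guard follow Ailon et al. (2014), Zimmert and Seldin, and Saha and Gaillard (2022).
- Shortlist follows the pattern of median elimination (Even-Dar et al., 2006). Backward moves are in the spirit of Feige et al. (1994).
- Gambler's-ruin contests appear in Chen and Frazier (2017), and a standing champion in Assadi and Wang (2020). Sampling first and then collecting the few violators is Clarkson's (1995) device.
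- Theorem 2.2(a) adapts the argument of Lattimore (2015) to a different deadline for each arm.

## Appendix B: Deferred Pseudo-code

**Learner.** Its state is a set $U$, a vector $L\in\mathbb R^U$ and a number $\theta>0$. Its distribution is $p_i=\theta/(L_i-\lambda)^2$, where $\lambda<\min_iL_i$ makes the sum 1. In one *move*, it draws $i\sim p$ and, independently, an opponent $j\sim r$. It receives a loss $\ell$ for $(i,j)$ and adds $\ell/p_i$ to $L_i$. The loss comes either from a fused query or, on the costly channel, from a comparison, with $\ell=1-Y$.

> **SelfPlay$(\pi,n)$.** Set $U=\operatorname{supp}\pi$, $\theta=16n$ and $L_i=\sqrt{\theta/\pi_i}$, so that initially $p=\pi$. Make $n$ moves, each with $r=p$. Return the average $\bar p$ of the $n$ distributions used.

> **Shortlist$(m,n)$.** Start with $S$ the set of all arms. For $k=M,M/4,\dots,4m$ (no iterations if $m\ge M$):
>
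> 1. Let $\beta=(m/k)^{1/10}$. Obtain $\bar p$ from SelfPlay$(S,\lceil\beta n\rceil)$ with fused queries.
> 2. Set $S\leftarrow\{i\in S:\bar p_i\ge\kappa\beta/k\}$, where $\kappa=10^{-9}$.
> 3. If $|S|>k/4$, stop and fail.
>
> Return $S$, which is never empty.

> **Commit$(k,\pi,n)$.** Let $\delta=1/200$.
>
> 1. *Test.* Start a learner as in SelfPlay$(\pi,n)$. Make $n$ moves on the costly channel with $r=(p+e_k)/2$, where $e_k$ is the point mass at $k$. End Commit at once if the running sum of outcomes exceeds $\sqrt{n/\delta}$.
> 2. *Loop.* Set a counter to 1. While it is positive, run Shortlist$(1,n)$ and meanwhile compare $(k,k)$ on the costly channel. Add 1 to the counter if the output is $\{k\}$, and subtract 1 otherwise.

The main algorithm proceeds in *steps*. In each step it makes one costly comparison of its own and at most one fused query. Without the guard, $\rho=0$ and a step takes two rounds, with arbitrary play on an idle cheap channel. With the guard, a step takes six rounds.

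> **Guard.** Keep a separate learner, initially with $U$ the set of all arms and $L=0$. In step $t$ it has $\theta=t$ and distribution $q_t$.
>
> 1. If the main algorithm queries $(i,j)\in U^2$, perform the query. Answer any other query, without playing it, by the loss $(1+\rho)(1+\mathbf 1\{i\notin U\}-\mathbf 1\{j\notin U\})$.
> 2. If $|U|\ge2$, list five arms of $U$: the two arms of the performed query (arbitrary ones if there was none), two distinct arms, and a draw from $q_t$. Make one move with a fused query against a uniform entry $j_t$ of the list.
> 3. Charge the comparison outcomes of that move to $j_t$. Remove $j_t$ from $U$ if, in either channel, the $N$ outcomes charged to it so far sum to more than $\sqrt{6N\log T}$.
> 4. Fill idle costly rounds by repeating the main algorithm's own comparison. Fill idle cheap rounds by repeating the guard's comparison, or with the remaining arm if $|U|=1$. Ignore these outcomes.

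## Appendix C: Proof of Lower Bound

**Step 1. Instances.** Increasing each $\gamma_k$ by a factor of at most 2, we may assume that $\gamma$ is strictly increasing and at most $\frac14$. In this appendix labels are fixed and need not reflect rank.

Take strictly increasing sequences $(x_k)_{k\ge2}$ and $(y_k)_{k\ge2}$ in $(0,\frac14]$. Instance $\mathcal I_1$ has

$$\mu_1=\tfrac12,\qquad\mu_k=\tfrac12-x_k,\qquad\nu_{i,j}=\tfrac12+y_j\quad(i<j).$$

Instance $\mathcal I_k$ moves arm $k$ to the top. It sets $\mu_k=\frac12+x_k$ and $\nu_{k,i}=\frac12+y_k$ for $i<k$.

In every instance, the better of $i,j$ wins by margin $y_{\max(i,j)}$. In any ranked triple, the middle arm has a smaller label than the last. So the outer margin equals the larger of the two inner margins, and the duels are regular.

In a channel with sequence $z$, instance $\mathcal I_k$ gives every $j\ne k$ a gap of at least $z_{\max(j,k)}$. Use $\gamma$ as the cheap sequence and a sequence $a$, chosen below, as the costly one. All these instances then lie in $\mathcal C(\gamma)$.

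**Step 2. Change of measure.** A *probe* of $k$ is a pull of $k$, or a duel between $k$ and a smaller label. Each channel makes at most one probe per round, and under $\mathcal I_1$ a probe of $k$ costs at least $z_k/2$.

Let $N_k(t)$ and $N_k'(t)$ be the expected numbers of costly and cheap probes of $k$ by time $t$ under $\mathcal I_1$. We have $\mathrm{kl}(\frac12-z,\frac12+z)\le16z^2$ for $z\le\frac14$. By the chain rule, the divergence between the laws of the history under $\mathcal I_1$ and $\mathcal I_k$ is at most

$$D_k(t)=16a_k^2N_k(t)+16\gamma_k^2N'_k(t).$$

Fix a channel, and let $E$ be the event that $k$ fills at least half of its arm positions up to round $t$. The channel's regret is at least $tz_k/2$ on $E$ under $\mathcal I_1$, and on $E^c$ under $\mathcal I_k$. The Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ (Lattimore and Szepesvári, 2020, Theorem 14.2) gives, for that channel's regret,

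$$\mathbb E_1R_t+\mathbb E_kR_t\ge\tfrac14\,tz_k\,e^{-D_k(t)}. \tag{2}$$

**Step 3. A preliminary bound.** Suppose the expected costly regret at time $T$ is at most $R$ on all these instances, for all choices of $a$. We claim that $R\ge K/384$.

Take $a_k\in[\frac18,\frac14]$ and $t=\lceil K/6\rceil\le T$. Let $E_k$ be the event that $k$ is unused before round $t$ and is not the first arm used on the costly channel in round $t$. At most $3t-2\le(K+1)/2$ of these events fail, so some $k\in\{1,\dots,K\}$ has $\mathbb P_1(E_k)\ge\frac14$. This event has the same probability under $\mathcal I_k$, where it forces regret at least $t/16$. The claim follows.

**Step 4. Deadlines.** Set

$$t_k=\frac1{64}\sum_{i\ge k}\gamma_i^{-2},\qquad\Sigma=\sum_{k\ge2}t_k=\frac{\Lambda(\gamma)^2}{64},\qquad a_k=\frac{100R}{t_k+400R}.$$

The sequence $a$ is strictly increasing and below $\frac14$.

If $t_k\ge400R$, then $50R\le a_kt_k\le100R$ and $\lfloor t_k\rfloor\ge t_k/2$. So (2), applied to the costly channel at time $\lfloor t_k\rfloor$, gives $D_k(t_k)\ge\log(25/8)>1$. Multiply by $t_k$ and sum, bounding the remaining deadlines by $400R$. Since $\sum_ka_kN_k(T)\le2R$,

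$$\Sigma\le400RK+3200R^2+16\sum_kt_k\gamma_k^2N_k'(t_k). \tag{3}$$

Let $F(s)=\max\{t_k\gamma_k^2:t_k\ge s\}$, which is nonincreasing. There is at most one cheap probe per round, so the last sum in (3) is at most $\int_0^{t_2}F$.

With $t_{K+1}=0$, the interval $(t_{j+1},t_j]$ has length $1/(64\gamma_j^2)$. On it, $F\le(j-1)/64+\gamma_j^2t_j$, because $\gamma$ is increasing. Therefore

$$\int_0^{t_2}F\le\sum_j\Big(\frac{j-1}{64^2\gamma_j^2}+\frac{t_j}{64}\Big)=\frac\Sigma{32}.$$

Now (3) and Step 3 give $\Sigma\lesssim R^2$, which proves (a).

**Step 5. The logarithmic term.** Write $H=H(\gamma)$ and take all $a_k\le1/(4\sqrt T)$. If some instance has expected cheap regret at least $H\log T$, we are done. Otherwise apply (2) to the cheap channel, using $\gamma_k\ge1/H$, $100H^2\le\sqrt T$ and $\log T\le4T^{1/4}$:

$$16\gamma_k^2N_k'(T)\ge\log\frac{T}{8eH^2\log T}\ge\frac14\log T.$$

So the cheap regret under $\mathcal I_1$ is at least $\sum_k\gamma_kN'_k(T)/2\ge H\log T/128$. ∎

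## Appendix D: Proof of Upper Bounds

### D.1 Lemmas Shared by Both Algorithms

Every statement about a subroutine holds conditionally on the history at its start.

Call a move *governed by* a skew-symmetric matrix $\Gamma$ if, given the past and $(i,j)$, its loss is nonnegative, has mean $\ell_0-\Gamma(i,j)$, and has second moment at most 16. Both $\ell_0$ and $\Gamma$ may depend on the past. Costly moves are governed by $A$, and performed fused queries by $G$. We extend $\Gamma$ bilinearly to distributions.

For $o\in U$, define

$$\phi_o(p)=p_o^{-1/2}+\sum_i\sqrt{p_i},\qquad D=\min_{\lambda<\min_iL_i}\Big\{L_o-\lambda+\sum_{i\in U}\frac\theta{L_i-\lambda}\Big\}.$$

The minimizer is the learner's normalizing $\lambda$, so $D=\sqrt\theta\,\phi_o(p)$. For the uniform distribution on $k$ arms, $\phi_o=2\sqrt k$.

**Lemma D.1 (Learner).** *A move governed by $\Gamma$ changes $D$ to a value $D^+$ with*

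$$\mathbb E D^+\le D-\Gamma(o,r)+\Gamma(p,r)+16\sum_i\sqrt{p_i/\theta}. \tag{4}$$

*If every move of SelfPlay$(\pi,n)$ has $\Gamma(o,j)\ge y_j\ge0$ for all $j\in U$, then*

$$\mathbb E\langle\bar p,y\rangle\le11\,\phi_o(\pi)/\sqrt n,\qquad\mathbb E\,\bar p_o^{-1/2}\le3\,\phi_o(\pi). \tag{5}$$

*Proof.* Keep the old $\lambda$ and use $\frac1{x+v}\le\frac1x-\frac v{x^2}+\frac{v^2}{x^3}$ with $x=\sqrt{\theta/p_i}$ and $v=\ell/p_i$. This gives

$$D^+-D\le\mathbf 1\{i=o\}\,\ell/p_o-\ell+\ell^2/\sqrt{\theta p_i}.$$

Taking expectations yields (4).

In self-play $\Gamma(p,p)=0$, and the last term of (4) is at most $D/n$. By induction, for $t\le n$,

$$\mathbb E D_{t+1}+\sum_{s\le t}\mathbb E\langle p_s,y\rangle\le(1+1/n)^tD_1\le4e\sqrt n\,\phi_o(\pi).$$

Both claims follow, the second by convexity of $x^{-1/2}$. ∎

From now on we analyze the *idealized run*, which continues forever and in which the guard never removes arm 1. In this run, all of the main algorithm's queries, performed or not, are governed by matrices with $\Gamma(1,j)\ge g_j$. Indeed, $\Gamma(1,j)=1+\rho$ for a removed arm $j$.

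Let $R^{\rm play}$ be the total regret of the main algorithm's own costly comparisons in this run. For $\alpha\in\{0,1\}$ we have $R_T\le R^{\rm play}$. The next lemma covers the other weights.

**Lemma D.2 (Guard).** *With the guard, the actual run satisfies*

$$\mathbb E R_T^{\rm cheap}\lesssim H\log T,\qquad\mathbb E R_T^{\rm costly}\lesssim1+\mathbb E R^{\rm play}+\rho H\log T.$$

*Proof.* Outcomes charged to arm 1 have nonpositive conditional means. By Azuma's inequality and a union bound, the actual and idealized runs differ within $T$ steps with probability at most $2T\cdot T^{-3}$. This costs $O(1)$ regret.

Consider the guard's moves $(i_t,j_t)$ in the first $T$ idealized steps, and let $N_k$ be the expected number with $j_t=k$. Take $o=1$. Raising $\theta$ from $t$ to $t+1$ adds at most $\sum_k\sqrt{q_{t,k}/t}$ to the bound (4), again by keeping $\lambda$ fixed. Removing an arm can only decrease $D$. Summing over moves,

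$$\sum_kg_kN_k\le2\sqrt K+\mathbb E\sum_tG(i_t,j_t)+17\,\mathbb E\sum_{t,k}\sqrt{q_{t,k}/t}.$$

We bound the last two terms in turn.

Let $Z_k'$ and $Z_k$ be the sums of the cheap and costly outcomes charged to $k$. The moves with $j_t=k$ contribute $\mathbb EZ_k'+\mathbb EZ_k/\rho$ to the middle term, where the second summand is omitted if $\rho=0$. This is nonpositive for $k=1$. For $k\ne1$, the two expected sample counts are $N_k$ and $\rho^2N_k$. The removal rule and Jensen's inequality then bound the contribution by $O(\sqrt{N_k\log T})$.

The list of five arms ensures that $\mathbb E\sum_tq_{t,k}\le5N_k$ and $N_1\le4\sum_{k\ne1}N_k$. By Cauchy–Schwarz, the last term is also $O(\sum_{k\ne1}\sqrt{N_k\log T})$.

Applying $C\sqrt{N_k\log T}\le g_kN_k/2+C^2\log T/(2g_k)$ now gives $\sum_kg_kN_k\lesssim H\log T$.

Finally, by the construction of the list, arm $k\ne1$ appears in $O(N_k)$ performed queries in expectation. Their cheap regret is $O(\sum_kg_kN_k)$. Their costly regret is $O(\rho^2\sum_k\Delta_kN_k)=O(\rho\sum_kg_kN_k)$. Filling idle rounds costs a constant factor. ∎

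It remains to bound $\mathbb E R^{\rm play}$.

Backward moves occur only at $m\le M/4$, so $m$ is always a power of 4 in $[1,4M]$. Since $mn^3$ increases and $n$ is a power of 2, we always have $n\ge4M\ge m$.

**Lemma D.3 (Shortlist).** *Shortlist$(m,n)$ makes at most $8n$ queries. It returns a set without arm 1 with probability at most $\delta$. There are deterministic thresholds $\tau_m$ such that, for $n\ge\tau_m$, it returns a set containing arm 1 with probability at least $1-2\delta$, and*

$$\sum_mm\tau_m\lesssim\Lambda^2,\qquad\sum_m\sqrt{m\tau_m}\lesssim H.$$

*Proof.* Over the iterations, $\sum\beta\le7$ and $\sum\sqrt\beta\le14$. The query count is at most $7n+\log_4M\le8n$.

Iteration $k$ starts with $|S|\le k$. By (5) and Markov's inequality, it drops arm 1 with probability at most $6\sqrt{\kappa\beta}$. These probabilities total at most $84\sqrt\kappa\le\delta$.

Let $d_k=g_{(\lceil k/8\rceil+1)}$, which is defined because $\lceil k/8\rceil\le k/4<K$. If iteration $k$ fails, at least $k/8$ survivors have gap at least $d_k$, so $\langle\bar p,g\rangle\ge\kappa\beta d_k/8$. If arm 1 is present at the start of the iteration, (5) bounds the probability of this by

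$$\frac{176}{\kappa\beta d_k}\sqrt{\frac{k}{\beta n}}.$$

Set $\tau_m=C_0\max_k\sqrt{k/m}\;k/d_k^2$, with the maximum over the iterations, and $\tau_m=0$ for $m\ge M$. For $n\ge\tau_m$, the displayed probability is at most $176\beta/(\kappa\sqrt{C_0})$. The total is at most $\delta$ for a large universal $C_0$.

Since $m\tau_m=C_0\max_k\sqrt{m/k}\,(k/d_k)^2$, summing geometric series in $m$ gives

$$\sum_mm\tau_m\lesssim\sum_k(k/d_k)^2,\qquad\sum_m\sqrt{m\tau_m}\lesssim\sum_kk/d_k,$$

where $k=4,16,\dots,M$. The blocks of ranks $\{j:\lceil k/8\rceil/2<j-1\le\lceil k/8\rceil\}$ are disjoint. Block $k$ has at least $k/16$ elements, each with $j-1\ge k/16$ and $g_{(j)}\le d_k$. Hence the two sums are $O(\Lambda^2)$ and $O(H)$. ∎

Define the *exposure* of an epoch as $x=\sqrt n\,\phi_1(\pi)$ for MixFusion and $x=n\Delta_c$ for ChampFusion. For ChampFusion, regularity gives

$$\Delta_k\le\Delta_j+A(j,k)^+\ \text{ for all }j,k,\qquad A(k,b)^+\le A(j,b)^+\ \text{ for all }j\le k\text{ and all }b. \tag{6}$$

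**Lemma D.4 (Waiting and committing).** *In each epoch, line 1 of Algorithm 1 and Commit together add $O(x+\sqrt n)$ to $\mathbb E R^{\rm play}$. If $k=1$ and $n\ge\tau_1$, Commit ends with probability at most $4\delta$.*

*Proof.* Line 1 costs $O(x)$. This follows from (5) for MixFusion and is immediate for ChampFusion.

Let $\sigma\le n$ be the length of the test. Its running sum $Z$ never exceeds $z=\sqrt{n/\delta}+1$. We claim that the expected regret of the test and the quantity $\Delta_k\mathbb E\sigma$ are both $O(x+z)$.

- For MixFusion, put $\tilde D=D+z-Z\ge D$. Then (4) gives $\mathbb E\tilde D^+\le(1+1/n)\tilde D-\langle r,\Delta\rangle$. Hence $\mathbb E\sum_{t\le\sigma}\langle r_t,\Delta\rangle\le e(4x+z)$. The claim follows because $r_t=(p_t+e_k)/2$.
- For ChampFusion, the learner always plays $c$. Wald's identity gives $A(c,k)\,\mathbb E\sigma\le2z$, and (6) proves the claim.

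If $k=1$, the loop has no regret. If $k\ne1$, the counter rises with probability at most $\delta$ each time, so the loop has at most $1/(1-2\delta)$ iterations in expectation. Its expected regret is then $O(n\Delta_k\,\mathbb P(\text{test passed}))=O(\Delta_k\mathbb E\sigma)$.

Now let $k=1$ and $n\ge\tau_1$. The test outcomes have nonpositive conditional means, so Kolmogorov's maximal inequality bounds the chance of rejection by $\delta$. The counter falls with probability at most $2\delta$ each time. It therefore ever reaches 0 with probability at most $2\delta/(1-2\delta)\le3\delta$. ∎

Let $v_s=m_sn_s$ for epoch $s$. If epoch $s$ never starts, set $v_s=x_s=0$.

**Lemma D.5 (Epochs).** *$\mathbb E\sum_sv_s\lesssim\Lambda^2$ and $\mathbb E\sum_s\sqrt{v_s}\lesssim H$.*

*Proof.* A forward move halves $v$, and a backward move multiplies it by 8. If $n_s\ge\tau_{m_s}$, Lemmas D.3 and D.4 show that a backward move is completed with probability at most $6\delta$. In that case

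$$\mathbb E[v_{s+1}\mid\text{past}]\le(\tfrac12+48\delta)v_s\le\tfrac34v_s.$$

The remaining epochs have distinct pairs $(m,n)$ with $n<\tau_m$ a power of 2. For $a\in\{\frac12,1\}$ and every $N$, Jensen's inequality thus gives

$$\mathbb E\sum_{s\le N}v_s^a\le v_1^a+(3/4)^a\,\mathbb E\sum_{s\le N}v_s^a+O\Big(\sum_m(m\tau_m)^a\Big).$$

Rearrange, and use $v_1\le64K^2$, (1) and Lemma D.3. ∎

### D.2 Regret Upper Bound for MixFusion (Theorem 3.1)

By subadditivity of the square root, the exposure evolves as follows.

- After a backward move, $x_{s+1}=x_s/\sqrt2$.
- After a forward move with $1\in S$, the new $\pi_1$ is at least $7/(8m)$, so $x_{s+1}\le x_s/2+3\sqrt{v_s}$.
- After a forward move with $1\notin S$, which has probability at most $\delta$, we have $x_{s+1}\le4x_s+3\sqrt{v_s}$.

Thus $\mathbb Ex_{s+1}\le\frac34\mathbb Ex_s+3\,\mathbb E\sqrt{v_s}$. Since $x_1\lesssim K$, Lemma D.5 gives $\mathbb E\sum_sx_s\lesssim H$. Also $x_s\ge\sqrt{n_s}$ in every epoch, so Lemma D.4 gives $\mathbb E R^{\rm play}\lesssim H$. Lemma D.2 completes the proof. ∎

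### D.3 Regret Upper Bound for ChampFusion (Theorem 4.1)

In every epoch $B^2\ge mn\ge m^2$. Hence $B/m\le h\le3B/m$ and $u\ge\sqrt n$. Define

$$\varepsilon=mn/B+m^{1/4}\sqrt n+u.$$

**Lemma D.6 (Challenge).** *Let $c'$ be the champion after a challenge. For a universal constant $C$:*

*(a) The challenge has expected regret at most $C(n\Delta_c+\varepsilon)$.*

*(b) $n\,\mathbb E\Delta_{c'}\le n\Delta_c+C\varepsilon$.*

*(c) If $c=1$, then $B\,\mathbb P(c'\ne1)\le\varepsilon$.*

*(d) If $1\in S$, then $n\,\mathbb E\Delta_{c'}\le2B\,\mathbb P(c'=1)+C\varepsilon$.*

*Proof.* Let $o$ be the best arm of a set $W$, and draw $f$ from the output of SelfPlay$(W,n)$. By (5) and (6),

$$\mathbb EA(o,f)\le22\sqrt{|W|/n},\qquad n\,\mathbb E\Delta_f\le n\min_{i\in W}\Delta_i+22\sqrt{|W|n}. \tag{7}$$

The run itself has expected regret $2n\,\mathbb E\Delta_f$.

**Step 1. Benchmark.** Let $j$ be the best arm of $V$. Then $A(j,b)\ge0$, and (7) gives

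$$\mathbb EA(j,b)\lesssim m^{1/4}/\sqrt n,\qquad n\,\mathbb E\Delta_b\le n\Delta_c+O(\varepsilon).$$

The expected number of arms of $S$ better than $j$ is at most $\sum_{i=1}^{|S|}(1-i/|S|)^{\sqrt m}\le\sqrt m$.

**Step 2. Tickets.** Given $b$, a ticket of $k$ is a gambler's ruin with drift $a=A(k,b)$. With $\zeta=(1-a)/(1+a)$, it wins with probability $w=1/\sum_{i=0}^{h-1}\zeta^i$. Its mean length $d$ satisfies $ad=hw-1$. We have

$$a\le w\le2a^++1/h,\qquad d\le2h,\qquad a^-d\le1. \tag{8}$$

To check (8), consider the sign of $a$.

- For $a>0$, use $w=1-\zeta+\zeta^hw$, together with $a\le1-\zeta\le2a$ and $\zeta^hw\le1/h$.
- For $a<0$, use $1\ge hw\ge\zeta^{-h}\ge1-2h|a|$.
- For $a=0$, we have $w=1/h$ and $d=h-1$.

By (6) and (8), one ticket costs at most $d(2\Delta_b+a^-)\le4h\Delta_b+1$. There are at most $mn/B$ tickets in expectation, so together they cost at most $12n\,\mathbb E\Delta_b+mn/B$.

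A ticket of an arm no better than $j$ wins with probability at most $2A(j,b)+m/B$, again by (6) and (8). Therefore

$$n\,\mathbb E|P|\le n\sqrt m+\frac{mn^2}B\Big(2\,\mathbb EA(j,b)+\frac mB\Big)\lesssim\varepsilon^2. \tag{9}$$

**Step 3. Final.** Let $W=P\cup\{b,c\}$, and let $Z$ be the sum of the last $n$ outcomes. If $Z\le u$, then (6) gives

$$n\Delta_c\le n\Delta_f+u+|Z-nA(f,c)|.$$

The last term has mean at most $\sqrt n\le u$. Combining this with (7),

$$n\,\mathbb E[\Delta_{c'}\mid W]\le n\min_{i\in W}\Delta_i+22\sqrt{|W|n}+2u. \tag{10}$$

Since $c\in W$, (9) and Jensen's inequality give (b). The final costs at most $3n\,\mathbb E\Delta_f+n\Delta_c\lesssim n\Delta_c+\varepsilon$. With Steps 1 and 2, this gives (a).

If $c=1$, then $A(f,c)\le0$. Chebyshev's inequality gives $\mathbb P(Z>u)\le n/u^2=u/B$, which proves (c).

**Step 4. Crowning the best arm.** Suppose $1\in S$. Condition on the benchmark stage and on the tickets of all arms other than 1. This fixes

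$$W_0=(P\setminus\{1\})\cup\{b,c\},\qquad\Delta_0=\min_{i\in W_0}\Delta_i,\qquad\eta=22\sqrt{(|W_0|+1)n}+2u.$$

If $n\Delta_0\le2\eta$, then (10) gives $n\,\mathbb E\Delta_{c'}\le3\eta$.

Otherwise $1\notin W_0$. Each ticket of arm 1 wins with probability at least $\Delta_b\ge\Delta_0$. So the conditional probability $\omega$ that $1\in P$ is at least $1-e^{-y}$, where $y=n\Delta_0/B$. It follows that

$$(1-\omega)y\le ye^{-y}\le1-e^{-y}\le\omega.$$

Then (10) yields

$$n\,\mathbb E\Delta_{c'}\le(1-\omega)n\Delta_0+\eta\le B\omega+\eta.$$

Given $1\in P$, the mean of $n\Delta_{c'}$ is at most $\eta$, while $c'\ne1$ forces $n\Delta_{c'}\ge n\Delta_0>2\eta$. Markov's inequality gives $\mathbb P(c'=1)\ge\omega/2$.

In both cases $n\,\mathbb E\Delta_{c'}\le2B\,\mathbb P(c'=1)+3\eta$. Remove the conditioning and use $\mathbb E\eta\lesssim\varepsilon$, which follows from (9). This proves (d). ∎

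*Proof of Theorem 4.1.* Let $I_s=\mathbf 1\{c_s\ne1\}$, where $c_s$ is the champion at the start of epoch $s$. For epochs that never start, freeze $I_s$ and $B_s$, and set $\varepsilon_s=0$. By Lemma D.5, $B_\infty=(\sum_sv_s)^{1/2}$ satisfies $\mathbb EB_\infty\lesssim\Lambda$.

**Step 1. One epoch.** Condition on the past and on the result of Shortlist, and consider the mean of

$$x_{s+1}+4B_s(I_{s+1}-I_s).$$

A forward move doubles $n$, so Lemma D.6 gives the following bounds on this mean.

- Without a forward move, it is at most $x_s/2$.
- With a forward move and $c_s=1$, it is $O(\varepsilon_s)$, by (b) and (c).
- With a forward move, $c_s\ne1$ and $1\in S$, it is $O(\varepsilon_s)$, by (d).
- In the remaining case, which has probability at most $\delta$, it is at most $2x_s+O(\varepsilon_s)$, by (b).

Consequently,

$$\mathbb Ex_{s+1}\le\tfrac34\mathbb Ex_s+4\,\mathbb E[B_s(I_s-I_{s+1})]+O(\mathbb E\varepsilon_s). \tag{11}$$

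**Step 2. Summation.** Since $B_s$ is nondecreasing and $I_s\in\{0,1\}$, summation by parts gives $\sum_{s\le N}B_s(I_s-I_{s+1})\le B_\infty$.

For the first term of $\varepsilon_s$, we have $v_s/B_s\le2(B_s-B_{s-1})$ with $B_0=0$, and these sum to at most $2B_\infty$.

For the other two terms, recall that the pairs $(m_s,n_s)$ are distinct, consist of powers of 2, and satisfy $n_s\le B_\infty^2/m_s$. Summing first over $n$ and then over $m$,

$$\sum_s\Big(m_s^{1/4}\sqrt{n_s}+(B_sn_s)^{1/3}\Big)\lesssim B_\infty\sum_{m=1,4,16,\dots}\big(m^{-1/4}+m^{-1/3}\big)\lesssim B_\infty.$$

So $\sum_s\varepsilon_s\lesssim B_\infty$. Summing (11) over $s\le N$ and letting $N\to\infty$ gives

$$\mathbb E\sum_sx_s\lesssim x_1+\mathbb EB_\infty\lesssim K+\Lambda\lesssim\Lambda.$$

**Step 3. Regret.** Lemmas D.4 and D.6(a) give

$$\mathbb E R^{\rm play}\lesssim\mathbb E\sum_s(x_s+\varepsilon_s)\lesssim\Lambda.$$

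This proves the theorem for $\alpha\in\{0,1\}$. For the other weights, Lemma D.2 adds $O(1+\rho H\log T)$, and $1\lesssim\Lambda$ by (1). ∎
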